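# The Price of Greed in Parallel Job Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

When parallelizable jobs share $n$ cores, a natural rule is to allocate the cores so that jobs depart as fast as possible. Berg, Dorsman and Harchol-Balter proved this rule optimal for a single speedup function. For two speedup functions, they found its best version, GREEDY\*, to be within 1% of optimal in numerical examples. We ask how much the rule can lose, and whether any policy resembling it can do better.

We work in their model, with Poisson arrivals, a common exponential size distribution, and concave speedup functions. We prove that at load $\rho$ the worst-case ratio between the mean response time of GREEDY\* and the optimum is $\Theta(1+n\rho(1-\rho))$. Being only approximately greedy does not remove this loss. For policies that always attain a $1/\alpha$ fraction of the maximal departure rate, the best achievable ratio, in the worst case over all workloads and loads, lies between $\Omega(n/\alpha^3)$ and $O(n/\alpha^3+\log^5 n)$. Finally, when all jobs follow Amdahl's law, the worst-case ratio of GREEDY\* tends to exactly $1/(1-\rho)$ as $n\to\infty$ at fixed load, and its maximum over loads is $\Theta(n^{1/3})$. Every lower bound uses just two job classes.

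## 1 Introduction

### The Tradeoff Behind Greed

A scheduler with a spare core can give it to the job whose speed will rise the most. Doing this with every core maximizes the current departure rate. However, it also quickly removes the jobs that use cores most productively, and runs them well past their most efficient level of parallelization. The core time wasted in this way is lost to the other jobs.

Berg, Dorsman and Harchol-Balter [1] noticed that the optimal policy therefore sometimes accepts a departure rate below the maximum. In their experiments the gain was very small. We show that the gain can be a factor of order $n$. We also show that coming within a constant factor of the optimum can require cutting the departure rate by a factor of order $n^{1/3}$.

### Prior Work

Maximizing the departure rate is known to be optimal in several cases with a common exponential size distribution. With one speedup function it yields EQUI, the policy that divides the cores equally, which is optimal [1]. With two speedup functions, one dominating the other, GREEDY\* is the best rate-maximizing policy [1]. It is optimal among all policies if every job is either sequential or perfectly parallelizable [2]. The analogous policy is optimal when every speedup function has the form $\min(k,c)$ [3].

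The closest negative result is due to Li, Harchol-Balter and Berg [4]. They study the mean field limit, in which the job classes and the load are fixed while $n\to\infty$. They give policies that are optimal in this limit and show that the greedy policy is not. To our knowledge, the worst-case size of the gap has not been determined, and approximately greedy policies have not been studied. Work on adversarial inputs [6, 7] gives the scheduler extra speed and does not address these questions.

Section 4 borrows three ideas. Its levels of parallelization come from the time-average relaxation of [4, 5]. Lemma 4.2 is a drift bound in the spirit of Berry and Gallager [8]. Holding safety stocks, and controlling them with exponential Lyapunov functions, are established techniques [9, 10].

### Our Model

There are $n\ge2$ cores and finitely many job classes. Class $i$ jobs arrive in an independent Poisson stream of rate $\lambda_i$. Job sizes are independent, exponential with mean 1, and hidden from the scheduler. We write
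$$\Lambda=\sum_i\lambda_i,\qquad \rho=\Lambda/n<1,\qquad \gamma=1-\rho .$$

Class $i$ has a concave, non-decreasing speedup function $s_i$ on $[0,n]$, with $s_i(k)=k$ for $k\le1$. If job $j$ holds $c_j$ cores, possibly a fractional number, it completes at rate $d_j=s_j(c_j)$. Allocations satisfy $\sum_jc_j\le n$ and may change at any time. A policy cannot see the future, but it may use memory, randomness, and all parameters of the workload.

Let $N$ be the number of jobs present and $D=\sum_jd_j$ the departure rate. A subscript restricts $N$, $D$ or $\Lambda$ to a class or a set of classes. The mean response time is $\mathbb E[T]=\mathbb E[N]/\Lambda$, where $\mathbb E[N]$ is the long-run average. The *ratio* of a policy is its $\mathbb E[T]$ divided by $\mathbb E[T]^{\rm OPT}$, the infimum over all policies.

#### The Problem

Let $\beta\le n$ be the largest value of $D$ attainable with the jobs currently present. For $\alpha\ge1$, we call a policy **$\alpha$-greedy** if $D\ge\beta/\alpha$ at all times. The GREEDY policies of [1] are the stationary 1-greedy policies, and GREEDY\* is the one that breaks ties in favor of less parallelizable jobs. We seek the worst-case ratio of GREEDY\*, and that of the best $\alpha$-greedy policy. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

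### Contributions

#### Contribution 1: The Worst Case of GREEDY\*

For every $n$ and $\rho$, the worst-case ratio of GREEDY\* is $\Theta(1+n\rho(1-\rho))$ (Theorem 3.2). At any fixed load, it can be a factor $\Omega(n)$ worse than EQUI, which ignores the speedup functions.

#### Contribution 2: The Limit of Approximate Greed

There is a two-class workload, whose load depends on $\alpha$, on which every $\alpha$-greedy policy has ratio $\Omega(n/\alpha^3)$ (Theorem 3.3). Conversely, every workload admits an $\alpha$-greedy policy with ratio $O(n/\alpha^3+\log^5n)$ (Theorem 4.1). The tradeoff is therefore $\Theta(n/\alpha^3)$ whenever $\alpha^3\le n/\log^5n$.

#### Contribution 3: Amdahl's Law

The experiments in [1] use Amdahl's law. For such workloads, the worst-case ratio of GREEDY\* is
$$\Theta\Big(1+\min\Big\{\frac1{1-\rho},\ \sqrt{n(1-\rho)}\Big\}\Big),$$
and it tends to $1/(1-\rho)$ as $n\to\infty$ at fixed load (Theorem 5.1). This gives GREEDY\* a guarantee at moderate load, and locates its worst case at $1-\rho=\Theta(n^{-1/3})$.

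## 2 Three Basic Facts

Expectations below are taken in steady state. The Appendix explains what this means for a general policy and proves the following lemmas.

**Lemma 2.1.** *Consider any policy with $\mathbb E[N]<\infty$ and any set $S$ of classes.*

*(a) For every integer $x\ge0$, $\mathbb E[D_S\mathbf 1\{N_S=x+1\}]=\Lambda_S\,\mathbb P(N_S=x)$. Hence $\mathbb E[D_S]=\Lambda_S$ and $\mathbb E[N_SD_S]=\Lambda_S(\mathbb E[N_S]+1)$.*

*(b) If $K\ge0$ and $D_S\ge\mu>\Lambda_S$ whenever $N_S>K$, then*
$$\mathbb E[(N_S-K)^+]\le\frac{\Lambda_S}{\mu-\Lambda_S}\,\mathbb P(N_S>K-1).$$

*(c) $\mathbb E[N]\ge\rho/\gamma$ and $\mathbb E[N]\ge\sum_i\lambda_i/s_i(n)$.*

**Lemma 2.2.** *Suppose that whenever $x$ jobs are present, each class $i$ job completes at rate at least $\min(B,n'/x)/w_i$, where $0<B\le\infty$. If $L=\sum_i\lambda_iw_i<n'$, then*
$$\mathbb E[N]\le \frac{n'}B+\frac{L}{n'-L}.$$

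**Lemma 2.3.** *Every GREEDY policy has $D\ge\min(N,n)$ and $\mathbb E[N]\le\Lambda+\rho/\gamma$. Its ratio is at most $1+n\gamma$.*

## 3 GREEDY\* Can Be Far from Optimal

### 3.1 A Two-Class Example

In our example, class 2 always makes better use of an extra core than class 1 does. However, a class 2 job becomes less efficient above a speed $b$. The arrival rates leave room to parallelize class 1 fully only if class 2 usually stays near or below that speed.

Fix $\Delta>0$, $\Gamma\ge4\Delta$ and $b\ge1$ with $(1+2\Delta)b<n$. We define the speedup functions by the number of cores needed to run at rate $r$:
$$s_1^{-1}(r)=r+\Gamma(r-1)^+,\qquad s_2^{-1}(r)=r+\Delta(r-1)^++\Delta(r-b)^+. \tag{1}$$
Both $s_1$ and $s_2$ are concave, and $s_1(k)<s_2(k)<k$ for $1<k\le n$, as assumed in [1]. The arrival rates are given by
$$\lambda_2=b,\qquad(1+\Gamma)\lambda_1+(1+\Delta)\lambda_2=n-\Delta b/2. \tag{2}$$
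It follows that $1/(1+\Gamma)\le\rho\le1/(1+\Delta)$.

**Lemma 3.1.** *Suppose that a policy $P$ has $D_2\ge16b$ whenever $N_2\ge1$ and $N\le b$. Then*
$$\mathbb E[T]^P\ge\frac{\Delta^2b^2}{12\,\Gamma n}\,\mathbb E[T]^{\rm EQUI}.$$

*Proof.* We first bound EQUI. With $B=(1+\Delta)b$, we have $s_1(k)\ge k/(1+\Gamma)$ and $s_2(k)\ge\min(B,k)/(1+\Delta)$. Lemma 2.2 and (2) give
$$\mathbb E[N]^{\rm EQUI}\le\frac n{(1+\Delta)b}+\frac{2n}{\Delta b}\le\frac{3n}{\Delta b}.$$

It remains to show that $\mathbb E[N]\ge\Delta b/(4\Gamma)$ under $P$. Since $\Gamma\ge4\Delta$, we may assume that $\mathbb E[N]\le b/16$. Then $\mathbb P(N>b)\le1/16$. Also, $\mathbb E[D_2]=b$ and the hypothesis imply $\mathbb P(N_2\ge1,\,N\le b)\le1/16$. Thus $\mathbb P(N_2\ge1)\le1/8$.

Summing (1) over the jobs present shows that, at all times,
$$n\ge(1+\Gamma)D_1+(1+\Delta)D_2-\Gamma N+\Delta(D_2-b)\mathbf 1\{N_2=1\}.$$
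By Lemma 2.1(a), the last term has expectation
$$\Delta b\,\big(\mathbb P(N_2=0)-\mathbb P(N_2=1)\big)\ge\tfrac34\Delta b.$$
Taking expectations and using (2) gives $\Gamma\,\mathbb E[N]\ge\Delta b/4$. ∎

### 3.2 The Worst Case at Every Load

**Theorem 3.2.** *On every workload of load $\rho$, every GREEDY policy has ratio at most $2+4n\rho\gamma$. If $n\rho\ge34$, there is a two-class workload of load $\rho$ on which every GREEDY policy has*
$$\mathbb E[T]\ge10^{-5}\,n\rho\gamma\;\mathbb E[T]^{\rm EQUI}.$$
*Hence the worst-case ratio of GREEDY\* is $\Theta(1+n\rho\gamma)$ for all $n$ and $\rho$.*

*Proof.* **Upper bound.** Lemma 2.3 covers $\rho\ge1/2$, so let $\rho<1/2$. Lemma 2.1(b) with $K=2\Lambda+1$ and $\mu=2\Lambda$ gives
$$\mathbb E[N]\le(2\Lambda+2)\,\mathbb P(N\ge1).$$
We may assume that a GREEDY policy allocates all cores when $N\ge1$, because handing out its idle cores cannot change any rate. Concavity gives $d_j/s_j(n)\ge c_j/n$, so $\sum_jd_j/s_j(n)\ge\mathbf 1\{N\ge1\}$. Therefore
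$$\mathbb P(N\ge1)\le\sum_i\lambda_i/s_i(n)\le\mathbb E[N]^{\rm OPT},$$
and the ratio is at most $2+2n\rho\le2+4n\rho\gamma$.

**Lower bound.** Take $\Gamma=4\Delta$ and $b=n/(17(1+2\Delta))$. The load is continuous in $\Delta$ and lies between $1/(1+4\Delta)$ and $1/(1+\Delta)$, so some $\Delta$ gives load $\rho$. For this $\Delta$,
$$b\ge\frac{n\rho}{34}\ge1,\qquad \rho\gamma\le\frac{4\Delta}{(1+\Delta)(1+4\Delta)}\le\frac{4\Delta}{(1+2\Delta)^2}.$$

The slope of $s_2$ is at least $1/(1+2\Delta)$, which exceeds the slope of $s_1$ beyond one core. So when $N_2\ge1$, a GREEDY policy gives each class 1 job at most one core, and gives all other cores to class 2. If also $N\le b$, then $D_2\ge(n-b)/(1+2\Delta)\ge16b$. Lemma 3.1 now gives the factor
$$\frac{\Delta b^2}{48n}\ge\frac{n\rho\gamma}{4\cdot48\cdot17^2}\ge10^{-5}n\rho\gamma.\qquad∎$$

### 3.3 Does Approximate Greed Help?

One might hope to repair GREEDY\* by letting it give up a constant fraction of the departure rate. The same example rules this out, even for policies tailored to the workload.

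**Theorem 3.3.** *If $1\le\alpha\le n/102$, there is a two-class workload on which every $\alpha$-greedy policy has*
$$\mathbb E[T]\ge10^{-6}\,\frac n{\alpha^3}\;\mathbb E[T]^{\rm EQUI}.$$

*Proof.* Take $\Delta=1$, $\Gamma=6\alpha$ and $b=n/(102\alpha)$. Suppose that $N_2\ge1$ and $N\le b$. Then $\beta\ge s_2(n)\ge n/3$, so $D\ge n/(3\alpha)=34b$. On the other hand, $D_1\le N+n/\Gamma\le18b$. Hence $D_2\ge16b$, and Lemma 3.1 gives the factor $n/(72\cdot102^2\alpha^3)$. ∎

For $\alpha>n/102$, the bound $\Omega(n/\alpha^3)$ on the ratio is trivial. The theorem shows that a scheduler with a constant ratio on all workloads must sometimes run at an $O(n^{-1/3})$ fraction of the available departure rate.

## 4 A Nearly Matching $\alpha$-Greedy Policy

We now show that the exponent 3 is correct.

**Theorem 4.1.** *For every workload and every $\alpha\ge1$, some $\alpha$-greedy policy has ratio $O(n/\alpha^3+\log^5n)$. With $m$ classes, $\log^5n$ can be replaced by $m^2\log n$.*

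Fix a reference policy whose mean number of jobs, $M$, is at most $2\,\mathbb E[N]^{\rm OPT}$. We use the existence of this policy to find a good *width*, or level of parallelization, for each class. We then run the jobs at these widths with a nearly constant departure rate.

We use one observation repeatedly. If $n/\alpha$ cores are free, we can add to each job $1/\alpha$ times its GREEDY allocation. By concavity, this **top-up** ensures $D\ge\beta/\alpha$.

### 4.1 The Easy Cases

If $\alpha\le32$, then GREEDY has ratio at most $1+n=O(n/\alpha^3)$. If $M\ge n$, then GREEDY has $\mathbb E[N]\le\Lambda+\rho/\gamma\le2M$.

If $\alpha>32$ and $M\le1/2$, run EQUI on $n'=31n/32$ cores and use the rest for a top-up. Lemma 2.2 applies with $B=\infty$ and $w_i=n/s_i(n)$, and Lemma 2.1(c) gives $L\le nM$. Thus $\mathbb E[N]\le3M$.

From now on we assume that $\alpha>32$ and $1/2\le M\le n$.

### 4.2 What a Short Queue Implies

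For $a>0$, define
$$u_i=\min_{1\le k\le n}\frac{a+k}{s_i(k)}\le a+1. \tag{3}$$
Then $u_is_i(k)\le a+k$ for all $k\in[0,n]$. The next lemma says that if the mean queue is short, then work measured by the $u_i$ cannot be both highly variable and close to capacity.

**Lemma 4.2.** *Let $S$ be a nonempty set of classes, $L_S=\sum_{i\in S}\lambda_iu_i$ and $u=\max_{i\in S}u_i$. Then $L_S\le n+aM$ and*
$$\sum_{i\in S}\lambda_iu_i^2\le10\,Mu\,\big((n-L_S)^++aM\big).$$

*Proof.* Under the reference policy, let $U=\sum_{i\in S}u_iN_i$ and $R=\sum_{i\in S}u_iD_i$. We have $R\le n+aN$ and $\mathbb E[R]=L_S$, which proves the first claim.

Let $\sigma^2=\sum_{i\in S}\lambda_iu_i^2$, $h=2Mu\ge u$ and $f=e^{-U/h}$. For $x\in[0,1]$ we have $e^{-x}\ge1-x+x^2/3$ and $e^x\ge1+x$. So the drift of $f$ is at least
$$f\cdot\Big(\frac{R-L_S}h+\frac{\sigma^2}{3h^2}\Big).$$
The mean drift is zero, and Jensen's inequality gives $\mathbb E[f]\ge e^{-1/2}\ge3/5$. Therefore
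$$\frac{\sigma^2}{5h}\le\mathbb E[f\cdot(L_S-R)]\le\mathbb E[(L_S-R)^+]=\mathbb E[(R-L_S)^+]\le(n-L_S)^++aM.\qquad∎$$

### 4.3 Choosing the Widths

Given widths $k_i\in[1,n]$, define
$$w_i=\frac{k_i}{s_i(k_i)}\in[1,n],\qquad\delta=n-\sum_i\lambda_iw_i,\qquad F=\sum_i\frac{\lambda_i}{s_i(k_i)}.$$
Here $w_i$ is the mean core time used by a class $i$ job, $\delta$ is the spare capacity, and $F$ is the mean number of jobs if none ever waits.

When arrivals are scarce, we will reserve capacity for the top-up. Accordingly, set $z=4n/\alpha$ if $\Lambda<8n/\alpha$, and $z=0$ otherwise.

**Lemma 4.3.** *There are widths such that:*

*(i) $\delta\ge\max\{z,\,1/(6n)\}$;*

*(ii) $F=O\big((1+n/\alpha^3)M\big)$;*

*(iii) for every nonempty set $S$ of classes,*
$$\sum_{i\in S}\lambda_iw_i^2\le84\,M\,\Big(\max_{i\in S}w_i\Big)\Big(n-\sum_{i\in S}\lambda_iw_i\Big).$$

*Proof.* We choose $a>0$ and minimizers $k_i$ in (3) so that
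$$\delta=aM+z. \tag{4}$$
To see that this is possible, note that $w_i\le u_i\le1+a$, so $\delta\ge\gamma n-an$. We also have $\gamma n>z$, because $z>0$ implies $\Lambda<n/4$ and $z<n/8$. Hence $\delta>aM+z$ at some small $a=a_0$, while $\delta<aM+z$ at $a=2n$.

For each $a$, concavity makes the minimizers of each class an interval. The set of pairs $(a,(k_i))$ with $a\in[a_0,2n]$ is thus compact with nonempty connected fibers, and so is connected. The intermediate value theorem gives (4).

Let $L=\sum_i\lambda_iu_i=n-\delta+aF$. Lemma 4.2 gives $L\le n+aM$, so
$$aF\le aM+\delta\le2\delta. \tag{5}$$

(i) By (4), $\delta\ge z$ and $a\le2\delta$. Thus $\delta\ge\gamma n-2n\delta$. Since $\rho/\gamma\le M\le n$, we have $\gamma\ge1/(n+1)$. It follows that $\delta\ge n/((n+1)(2n+1))\ge1/(6n)$.

(ii) By (4) and (5), $F\le2M+z/a$. We may therefore assume that $z>aM$. Then $\delta\le2z=8n/\alpha\le n/4$ and $\Lambda<8n/\alpha\le n/4$. From $3n/4\le L\le(a+1)\Lambda$ we get $a\ge2$, so every $u_i\le2a$. Cauchy–Schwarz and Lemma 4.2 give
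$$\frac{(3n/4)^2}{8n/\alpha}\le\frac{L^2}\Lambda\le\sum_i\lambda_iu_i^2\le10M\cdot2a\cdot2\delta\le\frac{320\,aMn}\alpha.$$
Hence $1/a=O(M/\alpha^2)$, and $z/a=O(Mn/\alpha^3)$.

(iii) Let $w=\max_{i\in S}w_i$ and $\delta_S=n-\sum_{i\in S}\lambda_iw_i\ge\delta$. Call class $i$ *narrow* if $k_i<a$. By (5), the sum of $\lambda_iw_i$ over narrow classes is at most $aF\le2\delta$. The narrow classes of $S$ therefore contribute at most $2\delta w\le4Mw\delta_S$.

The remaining classes of $S$ form a set $S'$ on which $w_i\le u_i\le2w_i$. For this set, $(n-L_{S'})^++aM\le\delta_S+2\delta+\delta\le4\delta_S$. By Lemma 4.2, these classes contribute at most $80Mw\delta_S$. ∎

### 4.4 The Policy

The policy keeps a stock of dummy jobs, so that its allocation can stay close to its average at all times. Fluctuations among jobs with small $w_i$ are corrected by borrowing cores from jobs with larger $w_i$.

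**Groups.** Put two classes in the same group if they have the same $\lfloor\log_2w_i\rfloor$ and the same $\lfloor\log_2k_i\rfloor$. The number of groups is $G\le\min\{m,(1+\log_2n)^2\}$. Number the groups so that group $g$ has $w_i\in[W_g/2,W_g)$, with $W_1\le\dots\le W_G$. Define
$$\ell_g=\sum_{i\in g}\lambda_iw_i,\qquad F_g=\sum_{i\in g}\frac{\lambda_i}{s_i(k_i)},\qquad\delta_g=n-\sum_{h\le g}\ell_h,\qquad\kappa_g=1+\sum_{h<g}\frac{\ell_g}{\delta_h}.$$
Thus $\delta_0=n$ and $\delta_G=\delta$. Since $\sum_{g>h}\ell_g\le\delta_h$, we have $\sum_g\kappa_g\le2G$.

**Parameters.** Let $H=2040\,GM$ and $J=C\log n$, where $C$ is a large absolute constant. Set
$$b_g=\lceil2JH\kappa_g+5F_g\rceil,\qquad K=1+3\sum_gb_g,\qquad\nu=\frac1{12n},\qquad t_0=\frac{8K}\nu.$$
Note that $K=O(F+G^2MJ)$.

**Tokens.** Time is divided into epochs. At the start of an epoch, group $g$ receives $b_g$ empty *tokens* of one fixed class in the group. Each arriving job creates a token of its own class, which carries the job. A class $i$ token holding $c$ cores disappears at rate $c/w_i$.

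Let $U_g$ be the sum of $w_i$ over the tokens of group $g$, and let $Z_g$ be the change in $U_g$ since the epoch began. Define $V_1,\dots,V_G$ by the triangular system
$$Z_g=V_g-\ell_g\sum_{h<g}\frac{V_h}{\delta_h}. \tag{6}$$
Summing (6) and substituting back gives
$$\sum_{h\le g}Z_h=\delta_g\sum_{h\le g}\frac{V_h}{\delta_h},\qquad V_g=Z_g+\frac{\ell_g}{\delta_{g-1}}\sum_{h<g}Z_h. \tag{7}$$

**Allocation.** The tokens of group $g$ share $n_g$ cores equally, where
$$n_g=\ell_g+\xi_g-\ell_g\sum_{h<g}\frac{\xi_h}{\delta_h},\qquad\xi_g=\eta_g\operatorname{sign}(V_g),\qquad\eta_g=\frac{\ell_g\delta_g}{4G\delta_{g-1}}. \tag{8}$$

**End of an epoch.** An epoch ends after time $t_0$, or as soon as some $|V_g|\ge JHW_g$. All tokens are then discarded. The jobs they carry move to a *side queue*, which serves one job at a time on $\nu$ cores.

**Top-up.** A core is free if it is unallocated or held by an empty token. Whenever at least $n/\alpha$ cores are free, we apply the top-up.

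### 4.5 Proof of Theorem 4.1

**Step 1: The policy is feasible.** Since $\eta_g\le\min(\ell_g,\delta_g)/(4G)$, we have $|n_g-\ell_g|\le\ell_g/4$. Summing (8) as in (7) gives
$$\sum_gn_g=n-\delta+\delta\sum_g\frac{\xi_g}{\delta_g}\le n-\frac{3\delta}4.$$
By Lemma 4.3(i), $\nu\le\delta/2$. So at least $\delta/4$ cores are always free.

During an epoch, (6) gives $|Z_g|\le JH\kappa_gW_g$. The initial value of $U_g$ lies in $[b_gW_g/2,\,b_gW_g]$, so
$$\tfrac52F_gW_g\le U_g\le\tfrac32b_gW_g.$$
Group $g$ thus has at least $\frac52F_g>0$ and at most $3b_g$ tokens. In total there are at most $K$ tokens, even counting an arrival that ends the epoch.

Each token of group $g$ holds at most $\ell_g/(2F_g)$ cores. This is at most its width, because $\ell_g/F_g$ is an average of the group's widths, which differ by less than a factor of 2. By concavity, a job whose token holds $c$ cores therefore completes at some rate $d\ge c/w_i$, with or without a top-up.

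When that job completes, we remove its token with probability $c/(w_id)$, and otherwise leave the token empty. Empty tokens are removed by simulated clocks. Tokens then disappear at exactly the prescribed rates, and the token processes of different epochs are i.i.d.

**Step 2: The policy is $\alpha$-greedy.** If $\Lambda<8n/\alpha$, then $\delta/4\ge z/4=n/\alpha$, so the top-up always applies. If $\Lambda\ge8n/\alpha$, then tokens disappear at total rate at least
$$\sum_g\frac{n_g}{W_g}\ge\frac38\Lambda\ge\frac{3n}\alpha.$$
When the top-up does not apply, empty tokens hold fewer than $n/\alpha$ cores. Since every $w_i\ge1$, they account for less than $n/\alpha$ of this rate. Hence $D\ge2n/\alpha\ge\beta/\alpha$.

**Step 3: An epoch lasts for time $t_0$ with probability at least $1/2$.** The drift of $Z_g$ is $\ell_g-n_g$. Comparing (6) with (8) shows that the drift of $V_g$ is $-\xi_g$. By (7), the jumps of $V_g$ have size at most $W_g$.

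Let $v_g$ be the sum, over all transitions, of the rate times the squared jump of $V_g$. The corresponding sum for $Z_h$ is at most $(\ell_h+n_h)W_h\le3\ell_hW_h$. Different groups never jump together, so (7) gives
$$v_g\le3\ell_gW_g+3\Big(\frac{\ell_g}{\delta_{g-1}}\Big)^2\sum_{h<g}\ell_hW_h.$$
Now use $\delta_{g-1}=\delta_g+\ell_g$, and apply Lemma 4.3(iii) to the first $g$ groups:
$$\frac{v_g}{\eta_g}\le12G\Big(W_g+\frac1{\delta_g}\sum_{h\le g}\ell_hW_h\Big)\le12G(1+168M)W_g\le HW_g.$$

Put $x_g=V_g/(HW_g)$. For $|t|\le1$ we have $\cosh(x+t)\le\cosh x+t\sinh x+t^2\cosh x$. The drift of $\cosh x_g$ is therefore at most
$$\frac{\eta_g}{HW_g}\big(\cosh x_g-|\sinh x_g|\big)\le\ell_g.$$
So $\sum_g\cosh x_g$ starts at $G$ and has drift at most $n$. By optional stopping, the epoch ends early with probability at most $(G+nt_0)/\cosh J$. Since $F,M\le n$ and $G\le n^2$, the numerator is $O(n^7J)$. For large enough $C$, the probability is at most $1/2$.

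**Step 4: Counting jobs.** Tokens carry at most $K$ jobs. The side queue receives at most $K$ jobs at the end of each epoch. Ignoring top-ups, which only help, its potential completions form a Poisson process of rate $\nu$ that is independent of the tokens.

A Poisson variable with integer mean $\nu t_0=8K$ is at least $8K$ with probability at least $1/2$. So each epoch independently offers at least $8K$ completions with probability at least $1/4$. The side queue length $Q_e$ at the start of epoch $e$ thus satisfies
$$Q_{e+1}\le(Q_e-8KI_e)^++K,$$
where the $I_e$ are i.i.d. indicators with mean at least $1/4$.

Hence $Q_e/K$ is dominated by a reflected random walk with steps in $\{1,-7\}$ and drift at most $-1$, whose stationary mean is $O(1)$. The side queue does not grow within an epoch. Epoch lengths are at most $t_0$ and have mean at least $t_0/2$. By the renewal–reward theorem, the time-average length of the side queue is $O(K)$.

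Combining these bounds with Lemma 4.3(ii),
$$\mathbb E[N]=O(K)=O\big(F+G^2M\log n\big)=O\Big(\frac n{\alpha^3}+G^2\log n\Big)M.$$
The theorem follows from the bound on $G$. ∎

## 5 GREEDY\* Under Amdahl's Law

The example of Section 3 relies on nearly linear speedup functions with different slopes. We now restrict every class to Amdahl's law,
$$s_i(k)=\frac k{p_i+q_ik}\quad(k\ge1),\qquad0\le p_i<1,\quad q_i=1-p_i.$$
If $N<n$, every GREEDY policy gives each job at least one core, because a job's first core has slope 1 and later cores have slope less than 1. If $N\ge n$, then $D=n$, and GREEDY\* serves the classes in increasing order of $p_i$, with at most one core per job.

**Theorem 5.1.** *Let $A(n,\rho)$ be the supremum of the ratio of GREEDY\* over Amdahl workloads of load $\rho$ on $n$ cores, and let $r=\min\{1/\gamma,\sqrt{n\gamma}\}$. Then*
$$\max\Big\{1,\frac r{96}\Big\}\le A(n,\rho)\le\min\Big\{\frac{1+1/n}\gamma,\ 8+4\sqrt{n\gamma}\Big\}.$$
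*Moreover, $\lim_{n\to\infty}A(n,\rho)=1/(1-\rho)$ for fixed $\rho$, and $\sup_\rho A(n,\rho)=\Theta(n^{1/3})$.*

Both bounds track $y=1-D/n$, the fraction of capacity currently wasted. By Lemma 2.1(a),
$$\mathbb E[y]=\gamma,\qquad\mathbb E[Ny]=\gamma\,\mathbb E[N]-\rho. \tag{9}$$

### 5.1 Why Amdahl's Law Limits the Loss

**Lemma 5.2.** *Under any GREEDY policy, every job $j$ in the system satisfies $y\le q_jd_j$.*

*Proof.* If $N\ge n$, then $y=0$. Otherwise every $c_j\ge1$, and we may assume that all cores are allocated. Let $e_j=d_j/c_j$. Then $q_jd_j+p_je_j=1$, and the marginal speedup of job $j$ is $p_je_j^2$.

Let $\theta=\max_jp_je_j^2<1$. Since the allocation maximizes $D$, each job with $c_j>1$ has $p_je_j^2=\theta$, and so $e_j\ge\sqrt\theta$. Each other job has $e_j=1$. Thus $D/n\ge\sqrt\theta$. Since also $p_je_j\le\sqrt\theta$, we get $q_jd_j\ge1-\sqrt\theta\ge y$. ∎

*Proof of the upper bounds in Theorem 5.1.* Let $M$ be the mean number of jobs under an arbitrary policy. Summing Lemma 5.2 over jobs, and using (9) and Lemma 2.1(c), shows that under GREEDY\*
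$$\gamma\,\mathbb E[N]\le\sum_i\lambda_i\Big(q_i+\frac1n\Big)\le\Big(1+\frac1n\Big)\sum_i\frac{\lambda_i}{s_i(n)}\le\Big(1+\frac1n\Big)M.$$
This is the first bound. It implies the second when $\rho<1/2$, so assume that $\rho\ge1/2$.

Let $f_i=\min(1,q_i/\gamma)$, $\Phi=\sum_i\lambda_if_i$ and $S=\{i:q_i>\gamma\}$. Under GREEDY\* we have $D_S\ge\min(N_S,n)$. We claim that
$$\mathbb E[N_Sy]\le2\gamma\Lambda_S+1.$$
If $2\Lambda_S>n$, this follows from $N_Sy\le ny$. Otherwise it follows from $N_Sy\le2\Lambda_Sy+(N_S-2\Lambda_S)^+$ and Lemma 2.1(b). Applying Lemma 5.2 to the jobs outside $S$ and using (9), we obtain
$$\mathbb E[N]\le2\Phi+2/\gamma. \tag{10}$$

We now bound $\Phi$ using the arbitrary policy. A job with $c_j\le2$ has $f_jd_j\le2$. A job with $c_j>2$ has
$$c_j-d_j=q_jd_j(c_j-1)\ge q_jd_j^2/2.$$
Since $f_j\le\sqrt{q_j/\gamma}$, such a job has $f_jd_j\le\sqrt{2(c_j-d_j)/\gamma}$. Also $\mathbb E[\sum_j(c_j-d_j)]\le\gamma n$. Summing over jobs and applying Cauchy–Schwarz gives
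$$\Phi\le2M+\sqrt{2nM}.$$
Together with (10) and $M\ge1/(2\gamma)$, this yields $\mathbb E[N]/M\le8+4\sqrt{n\gamma}$. ∎

### 5.2 A Matching Example

We mix a small class of moderately parallelizable jobs with a large class of almost perfectly parallelizable ones. GREEDY\* then rarely parallelizes the small class, although doing so would be cheap.

**Lemma 5.3.** *Let $q\in(0,1)$, $k\ge1$, $\eta>0$ and $0<\lambda_1<\rho n$ satisfy*
$$n_1:=(1+\eta)\big(1+q(k-1)\big)\lambda_1\le\lambda_1+\gamma n/2.$$
*Then there is a two-class Amdahl workload of load $\rho$ with*
$$\mathbb E[N]^{{\rm GREEDY}^*}\ge\frac{\lambda_1q}{q+\gamma},\qquad\mathbb E[N]^{\rm OPT}\le(1+\eta)\lambda_1\Big(q+\frac1k\Big)+\frac1\eta+\frac4\gamma.$$

*Proof.* Let $q_1=q$ and $\lambda_2=\rho n-\lambda_1$. Choose $p_2$ so close to 1 that $s_2'(n)>p_1$ and $s_2(x)\ge x-\gamma n/4$ on $[0,n]$.

Under GREEDY\*, if $N_2\ge1$ or $N\ge n$, each class 1 job holds at most one core, so $D_1\le N$. In any other nonempty state, each job holds $x=n/N$ cores, and
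$$s_1(x)-1=\frac{p_1(x-1)}{p_1+qx}=\frac{p_1}q\,y.$$
Thus $D_1\le N(1+y/q)$ in every state. By (9), $\lambda_1\le(1+\gamma/q)\,\mathbb E[N]$.

For the second bound, let class 1 share $n_1$ cores equally. When $N_1>n_1/k$, each of its jobs holds fewer than $k$ cores, so $D_1\ge(1+\eta)\lambda_1$. Lemma 2.1(b) gives
$$\mathbb E[N_1]\le\frac{n_1}k+\frac1\eta\le(1+\eta)\lambda_1\Big(q+\frac1k\Big)+\frac1\eta.$$
Serve class 2 one job at a time on the remaining cores, of which there are at least $\lambda_2+\gamma n/2$. Its service rate is at least $\lambda_2+\gamma n/4$, so $\mathbb E[N_2]\le4/\gamma$. ∎

*Proof of the rest of Theorem 5.1.* For the lower bound we may assume that $r\ge2$, so $\rho\ge1/2$. Take $q=\gamma$, $k=r$, $\eta=\gamma r\le1$ and $\lambda_1=n/(8r)$. Then $n_1\le(1+\gamma r)^2\lambda_1\le\lambda_1+3\gamma n/8$, so Lemma 5.3 applies. Using $\gamma\le1/r$ and $1/\gamma\le n/r^2$, it gives
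$$\mathbb E[N]^{{\rm GREEDY}^*}\ge\frac n{16r},\qquad\mathbb E[N]^{\rm OPT}\le\frac{6n}{r^2}.$$
The ratio is at least $r/96$. The largest value of $r$ is $n^{1/3}$, attained at $\gamma=n^{-1/3}$. With the upper bounds, this gives $\sup_\rho A(n,\rho)=\Theta(n^{1/3})$.

For the limit, fix $\rho$ and $q,\eta\in(0,1)$. Take $k=1/(\eta q)$ and $\lambda_1=\varepsilon n$, where $\varepsilon>0$ is a constant small enough for Lemma 5.3. Then
$$\liminf_{n\to\infty}A(n,\rho)\ge\frac1{(1+\eta)^2(q+\gamma)}.$$
Letting $q,\eta\to0$ matches the first upper bound. ∎

## 6 Conclusion and Future Work

**Summary:** With Poisson arrivals and a common exponential size distribution, the near-optimality of GREEDY\* depends strongly on the shape of the speedup functions. Under Amdahl's law its ratio is bounded at each fixed load, and is $\Theta(n^{1/3})$ at the worst load. For general concave speedups its worst-case ratio is linear in $n$ at each fixed load. Relaxing greed by a factor $\alpha$ improves the worst case by a factor of order $\alpha^3$, until the ratio is polylogarithmic.

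**Limitations and Future Work:** We have not optimized constants. Our examples need large $n$ to show a gap, so they do not conflict with the experiments in [1]. The policy of Theorem 4.1 establishes what is achievable but is not meant to be practical: it uses memory, randomness, the arrival rates, and an estimate of the optimal cost. We do not know whether its additive polylogarithmic term can be removed. The tradeoff for $\alpha$-greedy policies at a prescribed load, or under Amdahl's law, also remains open.

## 7 Appendix

### 7.1 Steady State for General Policies

For a general policy, the long-run average is $\limsup_{t\to\infty}t^{-1}\int_0^t\mathbb E[N(u)]\,du$, starting from an empty system. If it is finite, the time-averaged laws of the state and the allocation are tight. We take any weak limit point as the steady state.

Under this law, the mean of $N$ is at most the long-run average, and closed constraints such as $D\ge\beta/\alpha$ still hold. Transition rates are bounded and continuous in the allocation, so by Dynkin's formula every bounded function of the state has mean drift zero. Our lower bounds use only these properties.

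The policies bounded from above in Sections 2, 3, 4.1 and 5 are ergodic Markov chains. The policy of Section 4.4 is analyzed directly.

### 7.2 Proof of Lemma 2.1

For (a), set the mean drift of $\mathbf 1\{N_S\le x\}$ to zero. Then sum over $x$ with weights $1$ and $x+1$.

For (b), part (a) shows that $N_S$ has a geometric tail, and that
$$\mu\,\mathbb E[(N_S-K)^+]\le\mathbb E[D_S(N_S-K)^+]=\Lambda_S\,\mathbb E[(N_S+1-K)^+].$$
The last expectation is at most $\mathbb E[(N_S-K)^+]+\mathbb P(N_S>K-1)$. Rearranging gives the claim.

For (c), $D\le n$ gives $n\,\mathbb E[N]\ge\Lambda(\mathbb E[N]+1)$, and $D_i\le N_is_i(n)$ gives $\mathbb E[N_i]\ge\lambda_i/s_i(n)$. ∎

### 7.3 Proof of Lemma 2.2

Couple the system to a comparison system with the same arrivals and job sizes, in which the stated rates hold with equality. These rates are non-increasing in $x$. By induction over events, no job has more remaining work in the original system than in the comparison system.

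The comparison system is a processor sharing queue with total service rate $\phi(x)=\min(Bx,n')$, in which class $i$ jobs have mean requirement $w_i$. By insensitivity [11, Section 3.3], its stationary probability of holding $x$ jobs is proportional to $L^x/\prod_{j\le x}\phi(j)$. This is the law of a birth–death chain with birth rate $L$ and death rate $\phi$. The computation in Lemma 2.1(b), with $K=n'/B$ and $\mu=n'$, gives the bound. ∎

### 7.4 Proof of Lemma 2.3

Giving one core to each of $\min(N,n)$ jobs shows that $\beta\ge\min(N,n)$. So a GREEDY policy is dominated by an M/M/$n$ queue and is ergodic. Lemma 2.1 gives $\mathbb E[\min(N,n)]\le\mathbb E[D]=\Lambda$ and $\mathbb E[(N-n)^+]\le\rho/\gamma$. Dividing their sum by $\mathbb E[N]^{\rm OPT}\ge\rho/\gamma$ bounds the ratio by $1+n\gamma$. ∎
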